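\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Xb}{\overline{X}}
\newcommand{\bfalpha}{\boldsymbol{\alpha}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Bayesian variance change point localization\\ with Jensen's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the localization theorem of Cappello and Madrid Padilla for the Bayesian model of a single change in variance. We write the Bayes factor between the true location and a wrong one as an expectation under the posterior of the wrong one. Jensen's inequality then bounds it in terms of two sample averages, and a law of large numbers completes the proof. The argument is self-contained and treats Gaussian and dependent non-Gaussian data at once. It also gives a stronger conclusion: posterior probabilities decay exponentially away from the change point, and the localization error is bounded in probability.
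\end{abstract}

\section{Introduction}\label{sec:intro}

Locating the time at which a data sequence changes its distribution is a classical problem \cite{page}. When the change affects the variance, good point estimators are available \cite{inclan,killick}. A Bayesian analysis \cite{chernoff,smith} supplies in addition a probability distribution over the candidate locations. One would like to know that this distribution settles near the truth, even if the working likelihood is wrong.

Cappello and Madrid Padilla \cite{cmp} state such a guarantee for the conjugate single change point model from which their method PRISCA is built. By their Theorem 1, in an $\alpha$-mixing sample of length $T$, the true location has a larger posterior probability than every interior candidate farther than a multiple of $\sqrt{T}\log^{1+\epsilon}T$ from it. For independent Gaussian data the distance is $\sqrt{T\log^{1+\epsilon}T}$.

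Their proof starts from the closed form of the marginal likelihood. It approximates ratios of gamma functions, and then differentiates and expands an auxiliary function of the variance ratio on each side of the change. The noise is controlled by five lemmas, which rest on a maximal inequality for mixing sequences and on chi-squared concentration. We show that all of this can be avoided by leaving the marginal likelihood as an integral.

\subsection{Our contributions and related work}

Let $t_0$ be the true location and $t$ a competitor. The models with a change at $t$ and at $t_0$ disagree only about the observations between these two times. Their Bayes factor is therefore the likelihood ratio of that block, averaged over the posterior of the scale parameter given $t$. Jensen's inequality moves the logarithm inside the average. The resulting lower bound is $|t-t_0|$ times an elementary function of two sample means. Because the factor $|t-t_0|$ comes out exactly, it is enough that these means converge. Their rate of convergence plays no role.

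The closest later work is by Berlind, Cappello and Madrid Padilla \cite{berlind}. For the same model and a fixed jump, their Theorem 2 gives an error of order $\log T$ for independent sub-Gaussian data. Their Theorem 4 gives an error slightly larger than $\log^2T$ for piecewise stationary mixing data, again through concentration results for mixing sequences. They also allow vanishing jumps and short segments, which we do not consider. Localization to within a bounded number of observations is known for other Bayesian change point models: hazard rates \cite{ghosh}, piecewise constant regression \cite{lian}, and linear regression with a break \cite{shimizu}. For frequentist nonparametric estimators, Ben Hariz et al.\ \cite{benhariz} obtain it assuming only that correlations decay. The order of our error is thus the expected one, and the contribution is mainly the route to it.

The tools are classical. The Jensen step is the inequality behind the EM algorithm \cite{dempster} and the evidence lower bound of variational inference \cite{jordan}. In \cite{cmp} that bound is used to analyze the fitting algorithm, but not for localization. We prove the law of large numbers by Rajchman's method of passing to the squares \cite[Theorem 5.1.2]{chung}, filling the gaps by monotonicity as in Etemadi \cite{etemadi}. The covariance bound it requires is a weak form of Davydov's inequality \cite{davydov}, which we derive from Hoeffding's identity, following Rio \cite{rio}.

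In summary, (a) we prove both parts of Theorem 1 of \cite{cmp} from two short lemmas; (b) the same proof replaces both radii by any sequence tending to infinity; and (c) as by-products, we treat the unrestricted posterior mode, the credible sets, and an estimated mean. Section~\ref{sec:single} recalls the model and states the results, and Section~\ref{sec:disc} discusses their scope. All proofs are in the Supplementary Material that follows.

\section{Model for a single change in variance}\label{sec:single}

The working model of \cite{cmp} has a known baseline variance $\sigma^2$. A location $t\in\{1,\ldots,T\}$ is drawn with probability $\pi_t$. A precision multiplier $U$ (called $s^2$ in \cite{cmp}) is drawn independently from $G=\text{Gamma}(a_0,a_0)$, parametrized by shape and rate. Given $t$ and $U$, the observations are independent and
\begin{equation}\label{eq:model}
Y_j\sim N(0,\sigma^2)\ \text{ for } j<t,\qquad Y_j\sim N(0,\sigma^2/U)\ \text{ for } j\ge t .
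\end{equation}
Let $\alpha_t$ be the posterior probability of location $t$. The point estimate is $\widehat t\in\argmax_{1\le t\le T}\alpha_t$. The credible set $\mathcal{CS}(\bfalpha,p)$ is a smallest set of locations whose posterior probability exceeds $p$.

\subsection{Theory}\label{sec:theory}

The data need not follow \eqref{eq:model}. Their $k$th $\alpha$-mixing coefficient is the supremum of $|\Prob(A\cap B)-\Prob(A)\Prob(B)|$ over all $i$, all $A\in\sigma(Y_j:j\le i)$ and all $B\in\sigma(Y_j:j\ge i+k)$. We work under Assumption 1 of \cite{cmp}.

\begin{assumption}\label{ass1}
The marginal law of $Y_j$ is $F_0$ for $j<t_0$ and $F_1$ for $j\ge t_0$. These laws have second moments $\sigma_l^2=\sigma^2$ and $\sigma_r^2$, with ratio $\tau^2=\sigma_l^2/\sigma_r^2$. There are positive constants $C,\delta,D_1$ such that the $k$th mixing coefficient is at most $e^{-Ck}$ for every $k\ge1$, and $\E|Y_j^2-\E Y_j^2|^{2+\delta}\le D_1$ for every $j$. Moreover:
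\begin{enumerate}[a.]
\item $\min\{t_0,T-t_0\}>cT$ for a constant $c>0$.
\item $\tau^2\in I_1\cup I_2$, where $I_1\subset(1,\infty)$ and $I_2\subset(0,1)$ are fixed intervals.
\item $a_0>0$, and $c_{\min}/T\le\pi_t\le c_{\max}/T$ for all $t$, with constants $c_{\min},c_{\max}>0$.
\end{enumerate}
\end{assumption}

The constants, including $\sigma^2$ and $a_0$, do not depend on $T$. The intervals are understood to be compact. This is no restriction when $F_0$ and $F_1$ are fixed, since $\tau^2$ is then a single number different from one. When they vary with $T$, it is how condition \textit{b.} is used in the proof in \cite{cmp}. Stationarity is not assumed.

\begin{theorem}\label{thm:single}
Under Assumption~\ref{ass1}, there is a constant $\kappa>0$, depending only on $c$, $I_1$ and $I_2$, such that for every sequence $r_T\to\infty$, with probability tending to one,
\begin{equation}\label{eq:main}
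\alpha_t\le e^{-\kappa|t-t_0|}\,\alpha_{t_0}\quad\text{for all } t\in A_T:=\{t:\ 1\le t\le T-r_T,\ |t-t_0|\ge r_T\}.
\end{equation}
In particular, for all $\epsilon,c_1>0$, with probability tending to one,
\begin{equation}\label{eq:original}
\max_{t:\ \min\{t,T-t\}>cT,\ |t-t_0|>c_1\rho_T}\alpha_t<\alpha_{t_0},
\end{equation}
both for $\rho_T=\sqrt T\log^{1+\epsilon}T$ and for $\rho_T=\sqrt{T\log^{1+\epsilon}T}$.
\end{theorem}

The two cases of \eqref{eq:original} are the two parts of Theorem 1 of \cite{cmp}. The second is stated there for independent Gaussian data, and this extra hypothesis turns out to be unnecessary.

Both \eqref{eq:main} and \eqref{eq:original} leave out candidates near the end of the sample, whereas $\widehat t$ maximizes over all locations. A crude bound takes care of the omitted ones.

\begin{corollary}\label{cor:map}
Under Assumption~\ref{ass1}, $|\widehat t-t_0|=O_P(1)$, and $|\mathcal{CS}(\bfalpha,p)|=O_P(1)$ for each $p\in(0,1)$.
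\end{corollary}

This order of error cannot be improved. For independent Gaussian data with fixed variances, moving the change from $t_0$ to $t_0+1$ alters the law of one observation only. Hence no estimator is exactly right with probability tending to one in both situations.

Finally, the proof tolerates a mean that has to be estimated.

\begin{corollary}\label{cor:mean}
Let $\{Y_j\}$ satisfy Assumption~\ref{ass1}, and suppose that $Z_j=\mu_j+Y_j$ is observed. Let $r_T\to\infty$, and let $\{\widehat\mu_j\}$ be any estimator with $\sum_{j=1}^T(\mu_j-\widehat\mu_j)^2=o_P(r_T)$. Then the posterior computed from $\widehat Y_j=Z_j-\widehat\mu_j$ satisfies \eqref{eq:main} with probability tending to one.
\end{corollary}

The choice $r_T=c_1\sqrt T\log^{1+\epsilon}T$ recovers Corollary 1 of \cite{cmp}, without its requirements that $\widehat\mu$ be bounded and independent of the data.

\section{Discussion}\label{sec:disc}

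The distribution of the data enters the proof of Theorem~\ref{thm:single} only through the convergence of averages of $Y_j^2$ over long windows that start or end at the change point, or end at the last observation. This explains why Gaussian and mixing data need no separate treatment. Any other dependence condition that gives this convergence would serve equally well.

Like the theorem of \cite{cmp}, our results concern one change, of non-vanishing size, in the interior of the sample. They do not address the frequentist coverage of the credible sets or the behavior of PRISCA with several changes.

\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\section{Auxiliary derivations for the model in Section 2}\label{sec:details}

Put $X_j=Y_j^2/\sigma^2$ and $v=1/\tau^2$, so that $\E X_j=1$ for $j<t_0$ and $\E X_j=v$ for $j\ge t_0$. For distinct $t,s\in\{1,\ldots,T+1\}$, let $\Xb_{t,s}$ be the average of $X_j$ over $\min\{t,s\}\le j<\max\{t,s\}$.

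The likelihood of $(t,u)$ in \eqref{eq:model}, divided by the likelihood of no change, is
\begin{equation}\label{eq:lik}
L_t(u)=\exp\Big\{\frac12\sum_{j=t}^T\big[\log u-(u-1)X_j\big]\Big\}.
\end{equation}
Hence $\alpha_t\propto\pi_tm_t$, where $m_t=\int L_t\,dG$. The posterior of $U$ given the location $t$ is $L_t\,dG/m_t$, which is the $\text{Gamma}(a_t,b_t)$ law with
\begin{equation}\label{eq:ab}
a_t=a_0+\frac{T-t+1}{2},\qquad b_t=a_0+\frac{T-t+1}{2}\,\Xb_{t,T+1}.
\end{equation}
We write $\E_t$ for expectation under this law, with the data held fixed, and $u_t=\E_tU=a_t/b_t$.

\section{Auxiliary lemmas for the proof of Theorem 1}

The first lemma holds for every data set.

\begin{lemma}\label{lem:jensen}
If $t\ne t_0$ and $a_t>1$, then
\[
\frac{2}{|t-t_0|}\log\frac{m_{t_0}}{m_t}\ \ge\ \sgn(t_0-t)\big[(u_t-1)\Xb_{t,t_0}-\log u_t\big]-\frac1{a_t-1}.
\]
\end{lemma}

\begin{proof}
By Jensen's inequality and \eqref{eq:lik},
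\[
\log\frac{m_{t_0}}{m_t}=\log\E_t\frac{L_{t_0}(U)}{L_t(U)}\ \ge\ \E_t\log\frac{L_{t_0}(U)}{L_t(U)}=\frac{t_0-t}{2}\big[(u_t-1)\Xb_{t,t_0}-\E_t\log U\big].
\]
Jensen's inequality also gives
\[
\log\frac{a_t-1}{b_t}=-\log\E_tU^{-1}\le\E_t\log U\le\log\E_tU=\log\frac{a_t}{b_t},
\]
so $\E_t\log U$ is within $1/(a_t-1)$ of $\log u_t$.
\end{proof}

The second lemma is the law of large numbers. A maximum over the empty set is read as zero.

\begin{lemma}\label{lem:lln}
Under Assumption~\ref{ass1}, for any deterministic $s=s_T\in\{1,\ldots,T+1\}$ and any $r_T\to\infty$,
\[
\max_{t:\,|t-s|\ge r_T}\big|\Xb_{t,s}-\E\Xb_{t,s}\big|=o_P(1).
\]
\end{lemma}

\begin{proof}
Let $M$ be a constant with $\E X_j^{2+\delta}\le M^{2+\delta}$ for all $j$ and $T$. Then $\E X_j\le M$ and $\Prob(X_j>x)\le q(x):=\min\{1,(M/x)^{2+\delta}\}$. Fix $\theta\in(\frac1{2+\delta},\frac12)$, so that $q^\theta$ is integrable on $(0,\infty)$. For $x,y>0$,
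\[
\big|\Cov(\mathbf 1_{X_i>x},\mathbf 1_{X_j>y})\big|\le\min\{e^{-C|i-j|},q(x),q(y)\}\le e^{-(1-2\theta)C|i-j|}q(x)^\theta q(y)^\theta .
\]
Since $X_j=\int_0^\infty\mathbf 1_{X_j>x}\,dx$, integrating over $x$ and $y$ shows that $|\Cov(X_i,X_j)|$ decays geometrically in $|i-j|$. Thus a sum of $d$ consecutive $X_j$ has variance at most $Vd$, for a constant $V$.

Consider $t>s$; for $t<s$, sum leftwards from $s-1$ instead. Set $X_j=0$ outside $\{1,\ldots,T\}$, and let
\[
S_d=X_s+\cdots+X_{s+d-1},\qquad k=\lfloor\sqrt{r_T}\rfloor,\qquad R=\sup_{l\ge k}\frac{|S_{l^2}-\E S_{l^2}|}{l^2}.
\]
Then $\E R^2\le\sum_{l\ge k}V/l^2\to0$. Given $d\ge r_T$, put $l=\lfloor\sqrt d\rfloor\ge k$. The $X_j$ are nonnegative, so $S_{l^2}\le S_d\le S_{(l+1)^2}$, and the means of the two outer sums differ by at most $(2l+1)M$. Therefore
\[
\frac{|S_d-\E S_d|}{d}\le\frac{(l+1)^2R+(2l+1)M}{l^2}\le4R+\frac{3M}{k}.
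\]
The right side does not depend on $d$ and is $o_P(1)$.
\end{proof}

\section{Proof of Theorem 1}

All $o_P(1)$ terms below are uniform over $t\in A_T$. Lemma~\ref{lem:lln} with $s=t_0$ and $s=T+1$ gives
\begin{equation}\label{eq:lln}
\Xb_{t,t_0}=\begin{cases}1+o_P(1),&t<t_0,\\ v+o_P(1),&t>t_0,\end{cases}
\qquad\quad \Xb_{t,T+1}=1+\lambda_t(v-1)+o_P(1),
\end{equation}
where $\lambda_t$ is the fraction of the indices $t,\ldots,T$ that are at least $t_0$. We have $\lambda_t=1$ for $t>t_0$, and $\lambda_t\in[c,1]$ for all $t$ by condition \textit{a.} Since $T-t\ge r_T\to\infty$, \eqref{eq:ab} yields
\begin{equation}\label{eq:u}
1/u_t=b_t/a_t=1+\lambda_t(v-1)+o_P(1).
\end{equation}
By condition \textit{b.}, the numbers $1+\lambda_t(v-1)$ stay bounded away from $0$, $1$ and $\infty$. So there is a compact set $K\subset(0,\infty)\setminus\{1\}$, depending only on $c$, $I_1$ and $I_2$, which with probability tending to one contains $u_t$ and $1/u_t$ for all $t\in A_T$. The function $h(x)=x-1-\log x$ is positive for $x\neq1$, so
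\[
\kappa:=\tfrac14\min_{x\in K}h(x)>0 .
\]
Let $B_t=\sgn(t_0-t)[(u_t-1)\Xb_{t,t_0}-\log u_t]$ be the main term in Lemma~\ref{lem:jensen}.

\medskip\noindent\textbf{Case $t<t_0$.} Here $\Xb_{t,t_0}-1=o_P(1)$ by \eqref{eq:lln}, so
\[
B_t=h(u_t)+(u_t-1)\big(\Xb_{t,t_0}-1\big)\ge4\kappa-o_P(1).
\]

\noindent\textbf{Case $t>t_0$.} Here $\Xb_{t,t_0}$ and $1/u_t$ both equal $v+o_P(1)$ by \eqref{eq:lln} and \eqref{eq:u}, so
\[
B_t=h(1/u_t)-(u_t-1)\big(\Xb_{t,t_0}-1/u_t\big)\ge4\kappa-o_P(1).
\]

In both cases $a_t\ge r_T/2$, and Lemma~\ref{lem:jensen} together with condition \textit{c.} gives
\[
\frac{2}{|t-t_0|}\log\frac{\alpha_{t_0}}{\alpha_t}\ \ge\ B_t-\frac1{a_t-1}-\frac2{r_T}\log\frac{c_{\max}}{c_{\min}}\ \ge\ 4\kappa-o_P(1).
\]
With probability tending to one, the right side is at least $2\kappa$ for all $t\in A_T$. This is \eqref{eq:main}. For \eqref{eq:original}, take $r_T=\sqrt T$: once $T$ is large, every $t$ in the maximum belongs to $A_T$, for either choice of $\rho_T$. \qed

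\subsection{Proof of Corollary 1}

We claim that, for every $r_T\to\infty$,
\begin{equation}\label{eq:sum}
\sum_{t:\,|t-t_0|\ge r_T}\alpha_t/\alpha_{t_0}=o_P(1).
\end{equation}
Given the claim, with probability tending to one the window $\{t:|t-t_0|<r_T\}$ contains $\widehat t$ and has posterior probability above $p$, so that $|\mathcal{CS}(\bfalpha,p)|\le 2r_T+1$. As $r_T$ may diverge arbitrarily slowly, the corollary follows.

Decreasing $r_T$ only strengthens \eqref{eq:sum}, so assume that $r=r_T$ is an integer and $r\le\sqrt T$. On the event \eqref{eq:main}, the indices in $A_T$ contribute at most $2e^{-\kappa r}/(1-e^{-\kappa})$. It remains to treat $t>t_1:=T-r$.

For these $t$, we have $L_t(u)\le(1+u^r)e^{S/2}$ with $S=\sum_{j>t_1}X_j=O_P(r)$. Also $\int u^r\,dG=\prod_{i=0}^{r-1}(1+i/a_0)\le(1+r/a_0)^r$. Hence $\max_{t>t_1}\log m_t\le o_P(T)$. On the other hand, $G$ has mean one, so Jensen's inequality gives $\log m_{t_1}\ge\frac{r+1}2\int\log u\,dG=-O(r)$. For large $T$ we have $t_1\in A_T$ and $t_1-t_0\ge cT/2$. On the event \eqref{eq:main}, it follows that
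\[
\sum_{t>t_1}\frac{\alpha_t}{\alpha_{t_0}}=\frac{\alpha_{t_1}}{\alpha_{t_0}}\sum_{t>t_1}\frac{\pi_tm_t}{\pi_{t_1}m_{t_1}}\le e^{-\kappa cT/2}\;r\,\frac{c_{\max}}{c_{\min}}\,e^{o_P(T)}=o_P(1).
\]
This proves \eqref{eq:sum}. \qed

\subsection{Proof of Corollary 2}

Let $\widehat X_{t,s}$ be the analogue of $\Xb_{t,s}$ computed from $\{\widehat Y_j\}$. Whenever $|t-s|\ge r_T$, the triangle inequality for the Euclidean norm gives
\[
\Big|\widehat X_{t,s}^{1/2}-\Xb_{t,s}^{1/2}\Big|\le\Big(\frac1{\sigma^2r_T}\sum_{j=1}^T(\mu_j-\widehat\mu_j)^2\Big)^{1/2}=o_P(1).
\]
The averages in \eqref{eq:lln} are uniformly bounded in probability, so \eqref{eq:lln} remains true with $\widehat X$ in place of $\Xb$. Lemma~\ref{lem:jensen} holds for any data, and the proof of Theorem~\ref{thm:single} uses no property of the data other than \eqref{eq:lln}. \qed

\begin{thebibliography}{99}

\bibitem{benhariz} Ben Hariz, S., Wylie, J.~J. and Zhang, Q. (2007), `Optimal rate of convergence for nonparametric change-point estimators for nonstationary sequences', \emph{Annals of Statistics} 35(4), 1802--1826.

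\bibitem{berlind} Berlind, D., Cappello, L. and Madrid Padilla, O.~H. (2025), `A Bayesian framework for change-point detection with uncertainty quantification', arXiv:2507.01558.

\bibitem{cmp} Cappello, L. and Madrid Padilla, O.~H. (2022), `Bayesian variance change point detection with credible sets', arXiv:2211.14097. We refer to the revised version, which covers $\alpha$-mixing data.

\bibitem{chernoff} Chernoff, H. and Zacks, S. (1964), `Estimating the current mean of a normal distribution which is subjected to changes in time', \emph{Annals of Mathematical Statistics} 35(3), 999--1018.

\bibitem{chung} Chung, K.~L. (2001), \emph{A Course in Probability Theory}, 3rd edn, Academic Press.

\bibitem{davydov} Davydov, Yu.~A. (1968), `Convergence of distributions generated by stationary stochastic processes', \emph{Theory of Probability and Its Applications} 13(4), 691--696.

\bibitem{dempster} Dempster, A.~P., Laird, N.~M. and Rubin, D.~B. (1977), `Maximum likelihood from incomplete data via the EM algorithm', \emph{Journal of the Royal Statistical Society, Series B} 39(1), 1--38.

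\bibitem{etemadi} Etemadi, N. (1983), `On the laws of large numbers for nonnegative random variables', \emph{Journal of Multivariate Analysis} 13(1), 187--193.

\bibitem{ghosh} Ghosh, J.~K., Joshi, S.~N. and Mukhopadhyay, C. (1996), `Asymptotics of a Bayesian approach to estimating change-point in a hazard rate', \emph{Communications in Statistics -- Theory and Methods} 25(12), 3147--3166.

\bibitem{inclan} Incl\'an, C. and Tiao, G.~C. (1994), `Use of cumulative sums of squares for retrospective detection of changes of variance', \emph{Journal of the American Statistical Association} 89(427), 913--923.

\bibitem{jordan} Jordan, M.~I., Ghahramani, Z., Jaakkola, T.~S. and Saul, L.~K. (1999), `An introduction to variational methods for graphical models', \emph{Machine Learning} 37, 183--233.

\bibitem{killick} Killick, R., Fearnhead, P. and Eckley, I.~A. (2012), `Optimal detection of changepoints with a linear computational cost', \emph{Journal of the American Statistical Association} 107(500), 1590--1598.

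\bibitem{lian} Lian, H. (2010), `Posterior convergence and model estimation in Bayesian change-point problems', \emph{Electronic Journal of Statistics} 4, 239--253.

\bibitem{page} Page, E.~S. (1954), `Continuous inspection schemes', \emph{Biometrika} 41, 100--115.

\bibitem{rio} Rio, E. (1993), `Covariance inequalities for strongly mixing processes', \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 29(4), 587--597.

\bibitem{shimizu} Shimizu, K. (2023), `Asymptotic properties of Bayesian inference in linear regression with a structural break', \emph{Journal of Econometrics} 235, 202--219.

\bibitem{smith} Smith, A.~F.~M. (1975), `A Bayesian approach to inference about a change-point in a sequence of random variables', \emph{Biometrika} 62(2), 407--416.

\end{thebibliography}

\end{document}
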